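# How Many Parameters Share a Leverage Score Gradient? Tight Bounds and a Threshold at $n=d+\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Song, Xu and Yin proposed recovering a parameter $x\in\mathbb R^d$ from the gradient $g(x)$ of a leverage score loss on $n$ rows. Their Newton method assumes a unique stationary point and an initial point close to it. We determine what happens without these assumptions.

For all $n>d\ge2$, the largest possible number of nondegenerate solutions of $g(x)=c$ is
$$\big(2+(n-d)^2/d\big)^{\Theta(d)}.$$
This is $2^{\Theta(d)}$ when $n\le d+\sqrt d$, and already $d^{\Theta(d)}$ when $n=d+\lceil d^{0.51}\rceil$. The lower bound is attained inside one bounded polytope.

The running time has the same threshold. For $n=d+\lceil d^\nu\rceil$, the regularized inversion problem is decidable in time $2^{O(d)}$ if $\nu\le1/2$. For fixed $\nu>1/2$, its complexity is $d^{\Theta(d)}$ under the randomized Exponential Time Hypothesis. This lower bound also applies to $2^n$-approximation, even when every minimizer lies within $2^{-n}$ of a known point.

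## 1 Introduction

The leverage scores of a matrix record how much each row contributes to its column space.

**Definition 1.1 (Leverage score).** For $A\in\mathbb R^{n\times d}$ of rank $d$, let $\mathrm{lev}(A)\in\mathbb R^n$ be the diagonal of $A(A^\top A)^{-1}A^\top$.

In [LSW+24], the rows are rescaled according to a parameter $x$, and the resulting scores are fitted to a target.

**Definition 1.2 (Leverage score loss).** Let $b,t\in\mathbb R^n$. Define the slacks $s_x:=Ax-b$, and let $S_x:=\mathrm{diag}(s_x)$ and $A_x:=S_x^{-1}A$. When no slack is zero, define
$$\sigma(x):=\mathrm{lev}(A_x),\qquad L_{\rm lev}(x):=\tfrac12\|\sigma(x)-t\|_2^2,\qquad g(x):=\nabla L_{\rm lev}(x).$$
We call $t$ the *target* and write $P:=\{x:Ax>b\}$.

Motivated by data privacy, Li, Song, Xu and Yin [LSXY24] ask for $x$ when only $g(x)$ is released.

**Definition 1.3 (Leverage score gradient inversion).** Given also $c\in\mathbb R^d$ and $w\in\mathbb R^n$, minimize
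$$L(x):=\tfrac12\|g(x)-c\|_2^2+\tfrac12\|\mathrm{diag}(w)Ax\|_2^2 .$$
A *regular solution* is a point $x$ such that $g(x)=c$ and $\nabla g(x)$ is invertible.

The introduction of [LSXY24] uses a leverage score vector as the target. Its appendix uses the squared loss above with $t=b$. We allow any $t$, and Fact 3.3 transfers our results to $t=b$.

The main theorem of [LSXY24] is local. It assumes a unique stationary point $x^*$ with $\nabla^2L(x^*)\succeq lI$, an $M$-Lipschitz Hessian, and an initial point within $0.1\,l/M$ of $x^*$. When $w=0$, every regular solution is a global minimizer with Hessian $(\nabla g)^2\succ0$. Each one survives as a strict local minimizer for small $w$. So the number of regular solutions measures how badly uniqueness can fail.

**Theorem 1.4 (Informal version of Theorem 9.1).** *For all $n>d\ge2$, the maximum number of regular solutions is $(2+(n-d)^2/d)^{\Theta(d)}$.*

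Thus $\Theta(d\log(2+(n-d)^2/d))$ bits of side information always suffice to single out a regular solution, and in the worst case an initial point must supply that many. The next result gives the cost of working without such a point.

**Theorem 1.5 (Informal version of Theorem 9.2).** *Let $n=d+\lceil d^\nu\rceil$ with $\nu>0$ fixed. Deciding whether $L$ attains a value at most a given threshold takes time $2^{O(d)}$ if $\nu\le1/2$. If $\nu>1/2$, it takes time $d^{\Theta(d)}$ under the randomized Exponential Time Hypothesis.*

Neither [LSW+24] nor [LSXY24] counts solutions or proves a lower bound, and we know of no earlier bound on this count.

The superexponential growth does not come from the signs of the slacks, which take at most $2^n$ patterns. Our $d^{\Omega(d)}$ solutions lie in a cube where all slacks are positive and $A_x$ has condition number at most $4$. They arise as follows. The scores are governed by the inverse of an $(n-d)\times(n-d)$ matrix. We make $\Theta(d)$ entries of this inverse compute long products simultaneously, one for each line of a point–line configuration. Every perfect matching between points and lines then gives a solution.

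The results have two limitations.

- The bounds match up to a constant factor in the exponent.
- The point–line instances use very large $t$ and $c$, of polynomial bit length. They do not satisfy the assumption $\|b\|_2\le1$ in the auxiliary estimates of [LSXY24], and they do not contradict its local theorem.

For the special target $t=\mathrm{lev}(A)$, we prove the same count when $n\le d+O(\sqrt d)$ or $n\ge d^{1+\Omega(1)}$. For that target, we leave open the range in between and the time lower bound.

**Roadmap.** Section 2 discusses earlier work, and Section 3 lists the facts we use. Section 4 proves the upper bounds. Section 5 gives two examples with $t=\mathrm{lev}(A)$. Sections 6 and 7 give the point–line construction, and Section 8 turns it into a reduction. Section 9 states and proves the main results. Section 10 concludes.

**Notation.** We write $[k]:=\{1,\dots,k\}$ and $r:=n-d\ge1$. The vectors $e_p$ are standard basis vectors, and $\mathbf 1$ is the all-ones vector. For a function $\phi$ of $k$ variables, $\|\phi\|_{C^2}$ is the largest absolute value of a partial derivative of order at most two on $[-\frac12,\frac12]^k$. Running times count bit operations and omit factors polynomial in the input length.

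## 2 Related Work

**Leverage score inversion.** The closest works are [LSW+24, LSXY24], which study iterative methods for regularized objectives. If all row weights are free, prescribing the scores is a convex problem in the logarithms of the weights [Bar98]. See [JLT25] for fast algorithms.

When $r=1$, the vector $\mathbf 1-\sigma(x)$ is a squared linear model in the sense of [FSW25]. The log-likelihood of such a model has exactly one critical point in each region. Lemma 5.1 shows that gradient inversion behaves differently even in this case.

**Lower bound techniques.** Our construction borrows several ideas.

- Product systems whose real roots are indexed by assignments appear in the count of Nash equilibria by McKelvey and McLennan [MM97].
- Lines in a grid serve as unique shortest paths in lower bounds for distance preservers [CE06, Bod17]. The convexity argument goes back to Behrend [Beh46].
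- Encoding sums over paths by matrices [Val79], and reading off a lowest-order term [Bin80], are classical in algebraic complexity. The authors of [MNS+18] use a power series expansion to detect triangles from effective resistances.

Lower bounds of the form $2^{\Omega(d\log d)}$ under the Exponential Time Hypothesis were developed in [LMS18].

## 3 Preliminary

We begin with the standard dual description of leverage scores.

**Fact 3.1.** *Let $V\in\mathbb R^{n\times r}$ have rank $r$ and rows $v_i^\top$, and suppose $V^\top A=0$. Put $H_x:=V^\top S_x^2V$. Then*
$$\tau_i(x):=1-\sigma_i(x)=s_{x,i}^2\,v_i^\top H_x^{-1}v_i .$$

*Proof.* The column spaces of $S_x^{-1}A$ and $S_xV$ are orthogonal and have dimensions $d$ and $r$. Their orthogonal projections therefore sum to $I_n$. Compare the diagonals. ∎

Regular solutions are exactly the nondegenerate critical points of $L_{\rm lev}(x)-c^\top x$. The inverse function theorem makes such points stable.

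**Fact 3.2.** *Suppose $\phi_\epsilon\to\phi$, with derivatives up to order two, uniformly near finitely many nondegenerate critical points of $\phi$. Then, for small $\epsilon$, the function $\phi_\epsilon$ has nondegenerate critical points converging to each of them.*

In particular, each of our lower bounds on the count holds on an open set of instances.

**Fact 3.3.** *Multiplying row $i$ of $(A,b)$ by a nonzero number, and dividing $w_i$ by that number, leaves $\sigma$, $g$ and $L$ unchanged.*

This holds because $A_x$ and $\mathrm{diag}(w)A$ do not change. If $b$ and $t$ have no zero entries, the multipliers $t_i/b_i$ give an instance with $t=b$ and the same hyperplanes. Our hardness instances have no such zero entries. In the counting examples, Fact 3.2 lets us remove them.

We also use four published results.

**Fact 3.4 (Bézout bounds, see [MS87]).** *A system of $k$ equations of degree at most $\Delta$ has at most $\Delta^k$ isolated solutions in $\mathbb C^k$. A system of $k+k'$ equations on $\mathbb C^k\times\mathbb C^{k'}$, with bidegrees at most $(p_i,q_i)$, has at most as many isolated solutions as the coefficient of $X^kY^{k'}$ in $\prod_i(p_iX+q_iY)$.*

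**Fact 3.5 ([Ego81, Fal81]).** *A $D$-regular bipartite graph with $K$ vertices on each side has at least $K!\,(D/K)^K\ge(D/e)^K$ perfect matchings.*

**Fact 3.6 ([Ren92]).** *Real solvability of $s$ polynomial equations and inequalities in $k$ variables, with rational coefficients and degrees at most $\Delta\ge2$, is decidable in time $(s\Delta)^{O(k)}$.*

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\delta>0$, no bounded-error algorithm decides $N$-variable 3-SAT in time $2^{\delta N}$. The sparsification lemma and the textbook reduction to Subset Sum give the following.

**Fact 3.7 ([IPZ01]).** *Under rETH, there is $c_1>0$ such that no bounded-error algorithm decides Subset Sum on $N$ integers of $O(N)$ bits in time $2^{c_1N}$.*

## 4 Degree Computation

We write $g(x)=c$ as a polynomial system in two ways. The second treats the entries of $H_x^{-1}$ as unknowns, which explains the role of $r^2/d$.

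**Lemma 4.1.** *For every instance, the following hold.*

- *Part 1. There are at most $\min\{6r,\ 17(1+r^2/d)\}^d$ regular solutions.*
- *Part 2. For rational data and rational $\vartheta$, one can decide whether $L(x)\le\vartheta$ for some $x$ in time $\min\{n^{O(d)},\,2^{O(d+r^2)}\}$.*

**Proof of Part 1.** Let $\Delta(x):=\det H_x$. It is positive when no slack is zero. By Fact 3.1, $\Delta$ and each $\Delta\tau_i$ are polynomials of degree at most $2r$. Hence $L_{\rm lev}=\Pi/\Delta^2$ with $\deg\Pi\le4r$, and
$$\Delta^3(g-c)=\Delta\nabla\Pi-2\Pi\nabla\Delta-\Delta^3c$$
has degree at most $6r$. A regular solution is an isolated complex zero of this system. Fact 3.4 gives the bound $(6r)^d$.

Next, write $s=s_x$ and $G=H_x^{-1}$. Differentiating the formula in Fact 3.1 gives
$$g_j=\sum_{i,k\in[n]}\big(s_i^2v_i^\top Gv_i-1+t_i\big)\big(2\delta_{ik}s_iv_i^\top Gv_i-2s_i^2s_k(v_i^\top Gv_k)^2\big)A_{kj},$$
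where $\delta_{ik}$ is the Kronecker delta. Regard the right side as a polynomial $\Gamma_j(x,G)$ in $x$ and an arbitrary $r\times r$ matrix $G$. Its bidegree is at most $(5,3)$.

Each regular solution gives an isolated solution of
$$\Gamma(x,G)=c,\qquad H_xG=I_r .$$
The last $r^2$ equations have bidegree at most $(2,1)$. By Fact 3.4, the count is at most the coefficient of $X^dY^{r^2}$ in $(5X+3Y)^d(2X+Y)^{r^2}$. All coefficients are nonnegative. Evaluating at $X=d/(2r^2)$, $Y=1$ and dividing by $X^d$ bounds this coefficient by
$$(5+6r^2/d)^d(1+d/r^2)^{r^2}\le\big(e(5+6r^2/d)\big)^d\le\big(17(1+r^2/d)\big)^d .$$

**Proof of Part 2.** The question is whether $\prod_is_i\ne0$ and $\Delta^6(L-\vartheta)\le0$ have a common solution. These polynomials have degree $O(n)$ in $d$ variables and can be expanded in time $n^{O(d)}$.

Equivalently, the question is whether some $(x,G,u)$ satisfies
$$\|H_xG-I_r\|_F^2+\sum_{i}(s_iu_i-1)^2=0,\qquad \|\Gamma(x,G)-c\|_2^2+\|\mathrm{diag}(w)Ax\|_2^2\le2\vartheta .$$
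These two conditions have constant degree in $d+r^2+n=O(d+r^2)$ variables. Apply Fact 3.6 to each formulation. ∎

## 5 Leverage Score Targets Allow Many Solutions

The two examples in this section have $t=\mathrm{lev}(A)$. Appending a zero row with $b_i=-1$ and $t_i=0$ preserves this property, as well as $P$ and $g$. So it suffices to use at most $n$ rows.

**Lemma 5.1.** *For $n>d\ge2$, there is an instance with $t=\mathrm{lev}(A)$ such that $P$ is a simplex containing at least $2^{d/2}$ regular solutions.*

*Proof.* Use the slacks $x_1,\dots,x_d$ and $s_0=1-\epsilon\sum_ix_i$. Fact 3.1 with $V=(\epsilon,\dots,\epsilon,1)^\top$ gives
$$\tau_i=\frac{\epsilon^2x_i^2}{s_0^2+\epsilon^2\|x\|_2^2}\quad(i\in[d]),\qquad \tau_0=1-\sum_{i\in[d]}\tau_i .$$
Let $k=\lfloor d/2\rfloor$, and define $\mu$ by $(d+1)\mu=7+k+4(d-k)$. Take $t=\sigma(\sqrt\mu\,\mathbf 1)$ and $c=-12\epsilon^4\mathbf 1$. As $\epsilon\to0$, the function $\epsilon^{-4}L_{\rm lev}$ converges with all derivatives, on bounded sets, to
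$$\psi(x)=\tfrac12\sum_i(x_i^2-\mu)^2+\tfrac12(\|x\|_2^2-d\mu)^2 .$$

Let $x$ have $k$ coordinates equal to $1$ and the rest equal to $2$. Then
$$\partial_i\psi=2x_i(x_i^2-7)=-12,\qquad \tfrac12\nabla^2\psi=\mathrm{diag}(3x_i^2-7)+2xx^\top .$$
The diagonal matrix has entries $-4$ and $5$. The Hessian is invertible by the matrix determinant lemma, because $1-k/2+8(d-k)/5>0$.

For small $\epsilon$, Fact 3.2 gives $\binom dk\ge2^{d/2}$ regular solutions in $P$. Finally, divide each row by its slack at $\sqrt\mu\,\mathbf 1$. This makes $t=\mathrm{lev}(A)$. ∎

**Lemma 5.2.** *Let $k=\lfloor n/d\rfloor\ge3$. There is an instance with $t=\mathrm{lev}(A)$ such that $P$ is a box containing at least $(k-2)^d$ regular solutions.*

*Proof.* First use one variable, with slacks $x+R^{2i-1}$ for $i\in[k-1]$ and $2R^{2k}-x$ for $i=k$. The scores are proportional to the inverse squared slacks. Hence, for $j\in[k]$, the vector $\sigma(R^{2j})$ tends to the uniform distribution on $[j]$ as $R\to\infty$.

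Define $t$ through its partial sums
$$T_j=\frac12+\frac j{2k}+\frac{j\,((-1)^j-(-1)^k)}{10k^2},\qquad j\in[k].$$
Then $t$ is positive and sums to $1$. Moreover,
$$L_{\rm lev}(R^{2j})\to\tfrac12\|t\|_2^2+\frac{1/2-T_j}{j}=\text{const}-\frac{(-1)^j}{10k^2}.$$
For large $R$, the derivative $g$ therefore takes alternating signs at $k-1$ points of $P$. Choose a sufficiently small $c$ that is not a critical value of the rational function $g$. This gives $k-2$ regular solutions.

Multiplying row $i$ by $\sqrt{t_i}$ makes $t=\mathrm{lev}(A)$. Now take the direct sum of $d$ copies. Its loss is the sum of the $d$ losses, so the counts multiply. ∎

## 6 Perfect Matchings Are Critical Points

For $n=O(d)$, the examples above give only $2^{O(d)}$ solutions. We now define a polynomial with many more critical points.

**Definition 6.1 (Grid).** Let $\rho:=\min\{r^2/d,\,d\}$, and let $D$ be an integer with $3\le D\le(\rho/12)^{1/3}$. Put
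$$F:=\big\lfloor\sqrt{d/(12D^3)}\big\rfloor,\quad \ell:=D+1,\quad M:=DF,\quad h:=2\ell M,\quad K:=hM .$$

- A *line* is a pair $k=(y,m)\in\mathbb Z_h\times[M]$. Its *slope* is $m$.
- A *hub* is a pair in $\{0,\dots,\ell\}\times\mathbb Z_h$, consisting of a column and a position. Line $k$ visits the hubs $p_i(k):=(i,\,y+2im)$.
- For $i\in[D]$, line $k$ contains the *shared point* $q_i(k):=(i,\,y+(2i-1)m,\,\lceil m/D\rceil)$. The set of shared points is $Q:=[D]\times\mathbb Z_h\times[F]$.
- Line $k$ also contains a *private point* $q_\ell(k)$, which lies on no other line.

There are $K$ lines, $K$ shared points, $K$ private points and $r_0:=(\ell+1)h$ hubs. A shared point lies on exactly one line of each of its $D$ permitted slopes. So the incidence graph between $Q$ and the lines is $D$-regular.

**Lemma 6.2.** *We have $d/24\le K\le d/4$ and $r_0+2\le r$.*

*Proof.* Since $12D^3\le d$, we have $d/(48D^3)\le F^2\le d/(12D^3)$. Also, $K=2(D+1)D^2F^2$ lies between $2D^3F^2$ and $3D^3F^2$. This proves the first claim. For the second,
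$$r_0+2=2D(D+1)(D+2)F+2\le5D^3F\le5\sqrt{D^3d/12}\le r,$$
where the first inequality uses $D\ge3$ and the last uses $12D^3\le r^2/d$. ∎

**Definition 6.3 (Incidence polynomial).** For each shared point $q$, choose distinct labels $a_{k,q}\in[-\frac14,\frac14]$ for the lines $k$ through $q$. For private points, set $a_{k,q}:=0$. With one variable $x_q$ for each of the $2K$ points, define
$$f_k(x):=\prod_{q\in k}\big((1+x_q)^2-(1+a_{k,q})^2\big),\qquad f:=\sum_kf_k .$$
For a perfect matching $\pi$ from $Q$ to the lines, let $x^\pi_q:=a_{\pi(q),q}$ on $Q$, and let $x^\pi_q:=0$ on private points.

**Lemma 6.4.** *The following hold.*

- *Part 1. The points $x^\pi$ are distinct nondegenerate critical points of $f$.*
- *Part 2. Suppose the labels at each shared point differ pairwise by at least $4\gamma$. If $\|x\|_\infty\le\frac12$ and $\|\nabla f(x)\|_\infty<\gamma^D$, then some perfect matching $\pi$ satisfies $|x_q-x_q^\pi|<\gamma$ for all $q\in Q$.*

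**Proof of Part 1.** Write $f_k=((1+x_{q_\ell(k)})^2-1)\,\phi_k$, where $\phi_k$ is the product over the shared points of $k$. Both factors vanish at $x^\pi$, so $\nabla f(x^\pi)=0$.

Exactly one factor of $\phi_k$ vanishes there, namely the one for $\pi^{-1}(k)$. So the Jacobian $J$ of $(\phi_k)_k$ in the shared variables has exactly one nonzero entry in each row and column. The Hessian of $f$ is $2\begin{pmatrix}0&J^\top\\J&0\end{pmatrix}$, which is invertible. The points $x^\pi$ are distinct because the labels are.

**Proof of Part 2.** The derivative of $f$ in the private variable of $k$ is $2(1+x_{q_\ell(k)})\phi_k$. Hence $|\phi_k|<\gamma^D$. Each factor of $\phi_k$ has absolute value at least $|x_q-a_{k,q}|$. So every line $k$ contains a shared point $q$ with $|x_q-a_{k,q}|<\gamma$. By separation, no point serves two lines. There are equally many lines and shared points, so these pairs form a perfect matching. ∎

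## 7 The Gradient Encodes the Grid

In Section 7.1, we find the products $f_k$ in the inverse of one matrix. In Section 7.2, we transfer them to $g$.

### 7.1 Inverse Computation

Let $\kappa:=2\ell M^2$. For a line $k$ of slope $m$, put $\kappa_k:=\kappa+m^2$ and $C_k:=2\ell\kappa_k$. For each point $q$ and each hub $p$, define vectors in $\mathbb R^{r_0}$ by
$$u_q:=\sum_{(k,i):\,q_i(k)=q}\epsilon^{\kappa_k}\big(e_{p_{i-1}(k)}+e_{p_i(k)}\big),$$
$$v_p:=e_p-\sum_{(k,i):\,p_{i-1}(k)=p}\epsilon^{2\kappa_k}(1+a_{k,q_i(k)})^2\,e_{p_i(k)},$$
where $i$ ranges over $[\ell]$.

Let $U$ and $B$ have columns $u_q$ and $v_p$, respectively. The matrix $B$ is unit triangular, so $B^{-1}$ is polynomial in $\epsilon$. Put $\bar s:=\mathbf 1-B^{-1}Ux$ and
$$\bar H(x):=\sum_p\bar s_p^2\,v_pv_p^\top+\sum_q(1+x_q)^2u_qu_q^\top .$$

**Lemma 7.1.** *For every line $k$, as a power series in $\epsilon$,*
$$(\bar H^{-1})_{p_0(k),\,p_\ell(k)}=(-1)^\ell\epsilon^{C_k}f_k(x)+O(\epsilon^{C_k+1}).$$

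*Proof.* Expand $E:=\bar H-I$ into terms of the form $\epsilon^j\cdot(\text{polynomial in }\epsilon,x)\cdot e_pe_{p'}^\top$. Call such a term a *step* from $p$ to $p'$ of *cost* $j$. There are three kinds.

1. The *loops* $(\bar s_p^2-1)e_pe_p^\top$ have positive cost.
2. The *forward steps* go from column $i-1$ to column $i$.
   - Lines $k',k''$ with $q_i(k')=q_i(k'')=q$, possibly equal, give a step from $p_{i-1}(k')$ to $p_i(k'')$ with coefficient $\epsilon^{\kappa_{k'}+\kappa_{k''}}(1+x_q)^2$.
   - A line $k'$ also gives a step from $p=p_{i-1}(k')$ to $p_i(k')$ with coefficient $-\epsilon^{2\kappa_{k'}}\bar s_p^2(1+a_{k',q_i(k')})^2$. For this step, set $k''=k'$.
3. All remaining steps stay in a column or go back one column. Each costs at least $2\kappa$.

A forward step with slopes $m',m''$ moves the position by $m'+m''$ and costs $2\kappa+m'^2+m''^2$.

The entry in question of $\bar H^{-1}=\sum_j(-E)^j$ is a signed sum over walks from $p_0(k)$ to $p_\ell(k)$. Let $m$ be the slope of $k$, and consider a walk of cost at most $C_k$. It needs at least $\ell$ forward steps. Since $2(\ell+1)\kappa>C_k$, it has exactly $\ell$ of them, and all its other steps are loops.

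Let $m_1,\dots,m_{2\ell}$ be the slopes of its forward steps. The endpoints force $\sum_jm_j\equiv2\ell m\pmod h$. Both sides lie in $[1,h]$, so they are equal. The forward steps therefore cost
$$2\ell\kappa+\sum_jm_j^2=C_k+\sum_j(m_j-m)^2 .$$
Hence every $m_j$ equals $m$, and the walk has no loops.

A hub or a point lies on at most one line of a given slope, so the walk follows $k$. At stage $i$ it chooses between the two forward steps of $k$. Since $\bar s=\mathbf 1$ at $\epsilon=0$, their leading coefficients sum to $(1+x_{q_i(k)})^2-(1+a_{k,q_i(k)})^2$. Multiplying over $i\in[\ell]$ proves the lemma. ∎

### 7.2 Gradient Computation

The remaining $d-2K\ge2K$ variables are called *probes* and are denoted $z_j$. Assign each probe a type $(k,+)$ or $(k,-)$, using every type at least once. Let $n_j$ be the number of probes with the same type as $j$. For $j$ of type $(k,\pm)$, put
$$u_j':=e_{p_0(k)}\pm e_{p_\ell(k)},\qquad \theta_j:=\pm\frac{(-1)^\ell}{2n_j\,\epsilon^{C_k}} .$$

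**Definition 7.2 (Grid instance).** Write the parameter as $\xi=(x,z)\in\mathbb R^d$. Let $U'$ have columns $u_j'$. Let $Y$ be the $(r-r_0)\times d$ matrix whose first row is the indicator of $Q$ and whose other rows are all ones. For $\eta>0$, set
$$A:=\begin{pmatrix}I_d\\-B^{-1}[\,U\ \ \eta U'\,]\\-\eta^2Y\end{pmatrix},\qquad b:=-\mathbf 1,\qquad c:=(0,\,2\theta/\eta).$$
Set $t_j:=1+\theta_j/(2\eta^3)$ on the row of $I_d$ belonging to probe $j$. Set all other entries of $t$ to $1$.

By Lemma 6.2, $Y$ has an all-ones row, so $P$ is bounded. For small $\epsilon$ and $\eta$, the last $r$ rows of $A$ are close to zero. Then $P$ contains the cube $\mathcal B:=[-\frac12,\frac12]^d$, and $A_\xi$ has condition number at most $4$ on $\mathcal B$.

**Lemma 7.3.** *The grid instance has the following properties.*

- *Part 1. If $\epsilon$ and then $\eta$ are sufficiently small, $\mathcal B$ contains at least $(D/e)^K$ regular solutions.*
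- *Part 2. Given $\delta\in(0,\frac12)$, one can compute rational $\epsilon,\eta$ in time $\mathrm{poly}(n,\log(1/\delta))$ such that:*
  - *(a) $\|\nabla f(x)\|_\infty\le2\eta\|g(x,z)-c\|_\infty+\delta$ on $\mathcal B$;*
  - *(b) for each perfect matching $\pi$, some $z$ satisfies $\|z\|_\infty\le\delta$ and $\eta\|g(x^\pi,z)-c\|_\infty\le\delta$.*

*Proof.* We first prove estimates used in both parts. Define
$$\alpha_j(x):=\tfrac12u_j'^\top\bar H^{-1}u_j',\qquad \Phi(x):=-\sum_j\frac{\theta_j}{\alpha_j},$$
$$\Psi(x,z):=\sum_j\theta_j\big((1+z_j)^2\alpha_j-2(1+z_j)\big).$$
Completing the square gives
$$\Psi=\Phi+\sum_j\theta_j\alpha_j\,(1+z_j-1/\alpha_j)^2. \tag{1}$$
The function $\alpha_j$ depends only on the type of $j$, and $\alpha_{k,+}-\alpha_{k,-}=2(\bar H^{-1})_{p_0(k),p_\ell(k)}$. Therefore
$$\Phi=\sum_k\frac{(-1)^\ell\epsilon^{-C_k}(\bar H^{-1})_{p_0(k),p_\ell(k)}}{\alpha_{k,+}\,\alpha_{k,-}} . \tag{2}$$
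By Lemma 7.1, $\Phi$ extends to $\epsilon=0$ with value $f$.

Apply Fact 3.1 with
$$V^\top=\begin{pmatrix}[\,U\ \ \eta U'\,]&B&0\\ \eta^2Y&0&I\end{pmatrix}.$$
At $\eta=0$, the matrix $H_\xi$ is block diagonal with blocks $\bar H(x)$ and $I$. So, for a probe $j$, the function $\tau_j/(2\eta^2)$ extends to $\eta=0$ with value $(1+z_j)^2\alpha_j$. Our choices of $t$ and $c$ give
$$\eta\,(L_{\rm lev}-c^\top\xi)=\text{const}+\frac\eta2\|\tau\|_2^2+\sum_j\theta_j\Big(\frac{\tau_j}{2\eta^2}-2(1+z_j)\Big). \tag{3}$$

To bound the errors, allow complex values with $\|\xi\|_\infty\le1$ and $|\epsilon|,|\eta|\le n^{-C}$, for a large absolute constant $C$. On this set, $\bar H$ and $H_\xi$ are within $1/4$ of the identity in spectral norm. In particular, $|\alpha_j-1|\le1/3$.

The functions $\alpha_j$, $\|\tau\|_2^2=\sum_i\tau_i^2$ and $\tau_j/\eta^2$ are holomorphic on this set and bounded by $\mathrm{poly}(n)$. The function $\Phi$ is holomorphic as well. By (2) and the maximum principle in $\epsilon$, it is bounded by $2^{\mathrm{poly}(n)}$, since $C_k\le\mathrm{poly}(n)$.

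Now apply the Schwarz lemma in $\epsilon$ or $\eta$, followed by Cauchy's estimates in $\xi$. We obtain a computable $\Lambda=2^{\mathrm{poly}(n)}\ge n^C$, independent of the labels, such that
$$\|\alpha_j-1\|_{C^2}\le\Lambda\epsilon,\qquad \|\Phi-f\|_{C^2}\le\Lambda\epsilon. \tag{4}$$
Using (3), we obtain in the same way
$$\|\eta(L_{\rm lev}-c^\top\xi)-\text{const}-\Psi\|_{C^2}\le\Lambda\eta\,(1+\|\theta\|_1). \tag{5}$$

**Proof of Part 1.** By Fact 3.5 and Lemma 6.4, $f$ has at least $(D/e)^K$ nondegenerate critical points in $[-\frac14,\frac14]^{2K}$. For small $\epsilon$, they persist for $\Phi$, by (4) and Fact 3.2.

Use the coordinates $x$ and $\zeta_j:=1+z_j-1/\alpha_j(x)$. By (1), each of these points gives a critical point of $\Psi$ with $\zeta=0$, which lies in the interior of $\mathcal B$. The Hessian there is block diagonal, with blocks $\nabla^2\Phi$ and $\mathrm{diag}(2\theta_j\alpha_j)$. It is therefore invertible. Fix $\epsilon$, let $\eta\to0$, and apply (5) and Fact 3.2.

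**Proof of Part 2.** Choose $\epsilon$ with $\Lambda\epsilon\le\delta/(4d)$, and then $\eta$ with $\Lambda\eta(1+\|\theta\|_1)\le\delta/4$. Both can have polynomial bit length. Since $\partial_{z_j}\Psi=2\theta_j((1+z_j)\alpha_j-1)$, we have
$$\nabla_x\Psi-\nabla\Phi=\sum_j\theta_j\big((1+z_j)^2-\alpha_j^{-2}\big)\nabla\alpha_j=\sum_j(\partial_{z_j}\Psi)\,\frac{1+z_j+1/\alpha_j}{2\alpha_j}\,\nabla\alpha_j .$$
The fraction is at most $4$ on $\mathcal B$, and $\|\nabla\alpha_j\|_\infty\le1/(4d)$. Hence $\|\nabla\Phi\|_\infty\le2\|\nabla\Psi\|_\infty$. Together with (4) and (5), this proves (a).

For (b), take $z_j=1/\alpha_j(x^\pi)-1$. Then $|z_j|\le\delta$ and $\nabla\Psi=(\nabla\Phi,0)$. Apply (4), (5) and $\nabla f(x^\pi)=0$. ∎

## 8 Reduction from Subset Sum

The labels $a_{k,q}$ are still free. We use them to store integers, and we let the regularizer test their sum.

**Lemma 8.1.** *Give each incidence between a line $k$ and a shared point $q$ an integer weight $W_{k,q}$. In polynomial time, one can construct a rational grid instance, a vector $w$, and numbers $\vartheta,\gamma>0$ with the following properties.*

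- *Part 1. If some perfect matching has weight zero, then $L$ attains its minimum and $\min L<4^{-n}\vartheta$. Every minimizer then lies within $2^{-n}$ of the origin.*
- *Part 2. If $L(\xi)<\vartheta$, then some perfect matching has weight zero. It can be read off in polynomial time from any point within distance $\gamma$ of $\xi$.*

*Proof.* Set
$$\chi:=\frac{2^{-n}}{4n^2},\qquad \beta:=\frac{\chi}{1+\max|W_{k,q}|},\qquad \gamma:=\frac{\beta\chi}4,\qquad \lambda:=\frac{\gamma^D}2 .$$
Number the lines through $q$ by $\iota_{k,q}\in[D]$, and put $a_{k,q}:=\beta(W_{k,q}+\chi\,\iota_{k,q})$. These labels have absolute value at most $\chi$. At each point, they differ pairwise by at least $4\gamma$.

Apply Part 2 of Lemma 7.3 with $\delta=\lambda\chi$. Let $w$ equal $\lambda/\eta$ on the first $d$ rows of $A$. Let it equal $\lambda/(\beta\eta^3)$ on the first row of the block $-\eta^2Y$, and zero elsewhere. Then
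$$2\eta^2L(\xi)=\eta^2\|g(\xi)-c\|_2^2+\lambda^2\|\xi\|_2^2+\lambda^2\Big(\beta^{-1}\sum_{q\in Q}x_q\Big)^2. \tag{6}$$
Define $\vartheta$ by $2\eta^2\vartheta=\lambda^2/4$.

**Proof of Part 1.** Let $\pi$ have weight zero. At the point $(x^\pi,z)$ from Lemma 7.3, the right side of (6) is at most
$$\lambda^2\chi^2\big(2d+(KD)^2\big)\le3n^4\chi^2\lambda^2<4^{-n}\lambda^2/4 .$$
By (6), every point with $L\le4^{-n}\vartheta$ lies in the closed ball of radius $2^{-n}$. The function $L$ is continuous on this ball, so it attains its minimum there.

**Proof of Part 2.** Each term of (6) is less than $\lambda^2/4$. In particular, $\xi\in\mathcal B$. Lemma 7.3 gives $\|\nabla f(x)\|_\infty<\lambda+\delta<\gamma^D$. By Lemma 6.4, some perfect matching $\pi$ has $|x_q-x_q^\pi|<\gamma$ on $Q$. Its weight is an integer of absolute value at most
$$\Big|\beta^{-1}\sum_{q\in Q}x_q\Big|+K\chi\,(D+\tfrac14)<1,$$
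so it is zero.

A point within $\gamma$ of $\xi$ has its $q$-th coordinate at distance less than $2\gamma$ from $a_{\pi(q),q}$. Rounding to the nearest label recovers $\pi$. ∎

A perfect matching does not let the points choose their lines independently. Fact 3.5 shows that randomization removes this restriction at a cost of only $e^K$.

**Lemma 8.2.** *Take a Subset Sum instance with $N\le K\log_2D$ items, where $D$ is a power of two. One can sample weights $W_{k,q}$ in polynomial time such that:*

- *Part 1. Every perfect matching of weight zero yields a solution of the instance.*
- *Part 2. If the instance is solvable, such a matching exists with probability at least $e^{-K}$.*

*Proof.* Pad the items with zeros and split them into $K$ groups of size $\log_2D$, one group for each $q\in Q$. Number the $D$ subsets of each group and the $D$ lines through each point. Independently for each $q$, pair the lines with the subsets by a uniformly random cyclic shift.

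Let $W_{k,q}$ be the sum of the subset paired with $k$. At one fixed point, subtract the required total from all $D$ weights. Part 1 follows at once.

For Part 2, fix a solution. It selects a line through each shared point, and this selection is uniform among the $D^K$ possibilities. By Fact 3.5, it is a perfect matching with probability at least $e^{-K}$. ∎

## 9 Main Result

We now combine the preceding sections. Recall that $r=n-d$.

**Theorem 9.1 (Number of solutions).** *There is an absolute constant $c_0>0$ such that the following hold for all $n>d\ge2$.*

- *Part 1. Every instance has at most $\min\{6r,\ 17(1+r^2/d)\}^d$ regular solutions in $\mathbb R^d$.*
- *Part 2. In some instance, $P$ is bounded and contains at least $(2+r^2/d)^{c_0d}$ regular solutions.*
- *Part 3. In some instance with $t=\mathrm{lev}(A)$, $P$ is bounded and contains at least $\max\{\sqrt2,\ \lfloor n/d\rfloor-2\}^d$ regular solutions.*

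*In particular, for fixed $d$ the maximum is $\Theta(n^d)$.*

**Proof of Parts 1 and 3.** These are Lemmas 4.1, 5.1 and 5.2.

**Proof of Part 2.** Let $\mathcal N$ be the largest number of regular solutions in a bounded $P$, and put $Z:=\frac1d\log\mathcal N$. Use Lemma 5.1, Lemma 5.2, and Lemmas 6.2 and 7.3 with $D=\lfloor(\rho/12)^{1/3}\rfloor$. They give, in that order,
$$Z\ge\tfrac12\log2,\qquad Z\ge\log(n/d)-O(1),\qquad Z\ge\tfrac1{72}\log\rho-O(1).$$
If the second or third construction is unavailable, then $n/d$ or $\rho$ is bounded, and the corresponding inequality is trivial.

Finally, $2+r^2/d\le3\max\{1,\rho\}\,(n/d)^2$. Hence $\log(2+r^2/d)\le74Z+O(1)=O(Z)$. ∎

**Theorem 9.2 (Running time).** *Fix a rational $\nu>0$, and consider rational instances with $n=d+\lceil d^\nu\rceil$.*

- *Part 1. Whether $L$ attains a value at most a given threshold is decidable in time $d^{O(d)}$. If $\nu\le1/2$, it is decidable in time $2^{O(d)}$.*
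- *Part 2. Suppose $\nu>1/2$ and rETH holds. There is $c_\nu>0$ such that no bounded-error algorithm performs any of the following tasks in time $d^{c_\nu d}$:*
  - *(a) solve the decision problem of Part 1;*
  - *(b) output $\xi$ with $L(\xi)\le2^n\min L$;*
  - *(c) given $\gamma>0$ in binary, output a point within $\gamma$ of a minimizer.*

*In (b) and (c), the algorithm may assume that all slacks equal $1$ at the origin, that $L$ has a minimizer, and that every minimizer lies within $2^{-n}$ of the origin.*

**Proof of Part 1.** This follows from Lemma 4.1.

**Proof of Part 2.** Here $\rho\ge d^{\min\{2\nu-1,\,1\}}$. Let $D$ be the largest power of two not exceeding $(\rho/12)^{1/3}$. For large $d$, Lemma 6.2 gives $K\log_2D=\Theta_\nu(d\log d)$. Given a Subset Sum instance with $N$ items, we can therefore choose $d=O_\nu(N/\log N)$ with $K\log_2D\ge N$.

Repeat the following experiment $\lceil10e^K\rceil$ times. Sample weights by Lemma 8.2, build the instance of Lemma 8.1, and run the supposed algorithm up to its time bound.

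- For task (a), use the threshold $4^{-n}\vartheta$. Take a majority of $O(K)$ runs, and accept if the answer is yes.
- For tasks (b) and (c), round the output to the nearest labels. Accept if the result is a perfect matching of weight zero.

Answer yes if some experiment accepts. By Lemmas 8.1 and 8.2, this decides Subset Sum with bounded error. Since $K\le d=o(N)$, the total time is
$$e^K\,d^{c_\nu d}\,\mathrm{poly}(N)=2^{O_\nu(c_\nu N)+o(N)}.$$
For sufficiently small $c_\nu$, this contradicts Fact 3.7. ∎

## 10 Conclusion

A leverage score gradient can be shared by $(2+(n-d)^2/d)^{\Theta(d)}$ regular solutions, and by no more. The transition to superexponential growth occurs when the inverse matrix governing the scores has more than a constant number of entries per parameter. For $n-d=\lceil d^\nu\rceil$ with $\nu>1/2$, removing the local assumptions of [LSXY24] leaves a problem on which general real algebraic algorithms are optimal under rETH, up to a constant in the exponent.

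Two questions remain open: the exact constant in the exponent, and whether $t=\mathrm{lev}(A)$ permits $d^{\Omega(d)}$ solutions when $n=O(d)$.
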